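# Deletion Budgets for Hidden Human-Like Spans: Exact Worst-Case ROC and Sentence Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine-generated text can contain human-like sentences that mislead a detector. The stacked detector of Wu, Cheung, Han and Lian deletes the sentences it finds most human and then scores the remainder. We ask how many sentences it should be allowed to delete. For independent sentences and likelihood-ratio scores, we determine its worst-case ROC curve on long texts exactly. With a fraction $\alpha$ of human-like sentences and a budget of $j$ deletions, the worst-case AUROC equals the accuracy of a majority of $2j+1$ independent votes, each correct with probability $1/(1+\alpha)$. The budget that a target AUROC requires therefore does not grow with the text, although the number of human-like sentences does. A constant budget attains the optimal Hellinger sentence complexity, up to a factor independent of the two sentence distributions. A budget proportional to the length, as originally proposed, can square that complexity.

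**Index Terms.** Machine-generated text detection, hidden human-like spans, trimmed likelihood ratio, sentence complexity.

## I. Introduction

Wu et al. [1] observe that a machine-generated text (MGT) may contain spans that look human. They model such a text as $n$ sentences, of which $\alpha n$ follow the human distribution. Their remedy applies one detector twice. The first pass deletes confidently human-like sentences, up to a fraction $\tau$ of the text, and the second pass scores what remains.

Their theory studies a different procedure, in which an ideal filter removes a prescribed proportion of spans and the best possible detector reads the rest. The gain it predicts is proportional to the amount removed. In the actual procedure, the deletions depend on the scores, and the second pass makes no correction for them. The cap $\tau$ is introduced only as a precaution, which leaves three questions open.

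- **RQ1:** Which ROC curve does a budget of $j$ deletions guarantee, whatever the sentence distributions are?
- **RQ2:** With a suitable budget, how many sentences does the stacked detector need?
- **RQ3:** What is lost when the budget is a fixed fraction of the text?

One might expect the budget to be about $\alpha n$, since a single surviving human-like sentence can have an arbitrarily negative score. However, human texts contain the same extreme sentences, and they contain them about $1/\alpha$ times as often. Deleting $j$ of them makes the comparison depend on the $(j+1)$-th most extreme sentence, which separates the classes more reliably as $j$ grows. We prove that no pair of distributions behaves worse than this picture suggests.

This paper makes three contributions.

- **The exact worst-case ROC curve (RQ1, Section III).** It is an explicit Poisson curve depending only on $j$ and $\alpha$. It gives the smallest admissible budget for every target AUROC.
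- **Optimal sentence complexity with a constant budget (RQ2, Section IV-A).** Let $\delta$ be the total variation distance and $D\in[\delta^2,2\delta]$ the squared Hellinger distance. The stacked detector needs $O(1/D)$ sentences, where the bounds of [1] need order $1/\delta^2$ even for the best detector after ideal filtering.
- **The exact cost of a proportional budget (RQ3, Section IV-B).** Its worst-case complexity is of order $1/\delta^2$, on distributions for which a constant budget needs only $O(1/\delta)$.

All proofs are in the Supplementary Material.

## II. Related Work

Chakraborty et al. [2] introduced the total variation bounds on sentence complexity that [1] extends. It is classical that the Hellinger distance governs the complexity of the best test [3]. Our concern is whether deletion alone lets a detector built for pure texts reach that rate on mixed texts.

Clipping is the standard alternative to deletion. It goes back to Huber [4], and its sample complexity is studied in [5]. The closest work on MGT detection is by Li, Chakraborty and Tewari [6], who prove consistency of clipped scores for contaminated Markov sources. They allow more dependence and more general contamination than we do. Their guarantees are asymptotic and assume a finite vocabulary, whereas ours include finite-length bounds that hold uniformly over all sentence distributions. Han, Xu and Cai [7] study the deletion of low-entropy tokens empirically and in a Gaussian model.

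In mean estimation, Oliveira, Orenstein and Rico [8] show that trimming $O(\log(1/\text{error probability}))$ points suffices under finite variance. Their trimming level grows linearly with the number of adversarially contaminated points. Our scores need not have a finite mean, and our budget does not grow with the number of human-like sentences.

Three older ideas enter the proofs. Our worst case uses the domination of a very heavy-tailed sum by its largest term, due to Darling [9]. The case $j=0$ of Lemma 2 is a version of the failure-rate-average property of cumulative damage models [10]. Lemma 1 is an isoperimetric inequality for exponential measures in the spirit of [11], [12]. We prove it as a tool and claim no priority for it.

## III. A Few Deletions Determine the Worst Case

### A. Formalization of Stacked Detection

**Texts.** Let $h\ne m$ be the human and machine distributions on a countable sentence space, with the same support. Put
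$$\ell(s)=\ln\frac{m(s)}{h(s)},\qquad \delta=\frac12\sum_s|m(s)-h(s)|,\qquad D=\sum_s\big(\sqrt{m(s)}-\sqrt{h(s)}\big)^2 .$$
Fix $\alpha\in(0,1)$ and write $\beta=1-\alpha$. We use the IID setting of [1]. Under $H$, a text has $n$ independent sentences from $h$. Under $M$, it has $n_h=\lfloor\alpha n\rfloor$ sentences from $h$ and $n_m=n-n_h$ from $m$, all independent and in any fixed order.

**Detector.** The base detector is the Bayes detector for pure texts, whose logit is $\sum_i\ell(s_i)$. The filter of [1] deletes a sentence if its confidence is below $r_e\le1/2$ and it is among the $j$ lowest-scoring sentences. Let $t=\ln(r_e/(1-r_e))\le0$, and sort the scores as $\ell_{(1)}\le\dots\le\ell_{(n)}$. The second pass returns the logit
$$T=\sum_{i=1}^n\ell_{(i)}-\sum_{i\le \min(j,n)}\ell_{(i)}\,\mathbf 1\{\ell_{(i)}<t\}.$$
The choice in [1] is $j=\lfloor\tau n\rfloor$ and $r_e=0.01$.

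**Metrics.** Let $\mathrm{ROC}_n(\phi)$ be the largest true positive rate (TPR) of a possibly randomized threshold test on $T$ whose false positive rate (FPR) is at most $\phi$. Let $\mathrm{AUROC}_n=\int_0^1\mathrm{ROC}_n(\phi)\,d\phi$.

### B. The Worst-Case ROC Curve

Write $P_j(\lambda)=e^{-\lambda}\sum_{i=0}^j\lambda^i/i!$. For $0<a\le1$, define the curve $R_{j,a}$ by
$$R_{j,a}\big(P_j(\lambda)\big)=P_j(a\lambda),\qquad 0\le\lambda\le\infty .$$
If $\Gamma$ is a Gamma$(j+1,1)$ variable, this is the ROC curve of $\Gamma/a$ against $\Gamma$. Its area is the probability that a Poisson process of rate $1$ reaches $j+1$ points before an independent one of rate $a$. That race is decided by the first $2j+1$ points, so the area is
$$A_{j,a}=\mathbb P\Big(\mathrm{Bin}\big(2j+1,\tfrac1{1+a}\big)\ge j+1\Big).$$

**Theorem 1 (Exact Worst-Case ROC of Stacked Detection).** *Fix $j\ge0$ and $\phi\in(0,1)$.*

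*(a) Every pair $(m,h)$ satisfies*
$$\liminf_{n\to\infty}\mathrm{ROC}_n(\phi)\ge R_{j,\alpha}(\phi),\qquad \liminf_{n\to\infty}\mathrm{AUROC}_n\ge A_{j,\alpha}.$$

*(b) There is one pair, independent of $j,\alpha,r_e,\phi$, for which both limits exist and both bounds are equalities. On this pair, every rule that deletes at most $j$ sentences before the second pass has limiting AUROC at most $1-(\alpha/(1+\alpha))^{j+1}$.*

*(c) Every finitely supported pair can be modified, by adding one sentence of probability $O(1/n)$, so that $\mathrm{ROC}_n(\phi)\to R_{j,\alpha}(\phi)$.*

Without filtering, the worst-case AUROC is $1/(1+\alpha)$, and the worst-case TPR at FPR $\phi$ is $\phi^\alpha$. Each deletion adds two votes to the majority. A budget guarantees limiting AUROC $\epsilon$ if and only if $A_{j,\alpha}\ge\epsilon$. By the binomial large-deviation formula, the smallest such budget satisfies
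$$j^*\sim\frac{\ln(1/(1-\epsilon))}{\ln\big((1+\alpha)^2/(4\alpha)\big)}\qquad(\epsilon\to1).$$
By (b), no other deletion rule can avoid the logarithmic order.

For a fixed pair with bounded scores, the AUROC tends to one under any fixed budget. Part (c) shows that this convergence is fragile: one rare human sentence that the machine almost never writes is enough to produce the worst case. Truncated decoding is a natural source of such sentences [13].

## IV. Proposed Deletion Budget

### A. Sentence Complexity under a Constant Budget

The next result is a finite-length form of Theorem 1(a). It depends on the distributions only through $nD$.

**Theorem 2 (Finite-Length Guarantee).** *Let $K\ge4+|t|$, and put*
$$a=\alpha+\frac{\beta}{\sqrt K},\qquad \eta=\exp\Big(-\frac{\beta^2nD}{96K}\Big).$$
*If $nD\ge2Kj$, then for all $\phi\in(0,1)$,*
$$\mathrm{ROC}_n(\phi+\eta)\ge R_{j,a}(\phi)-2\eta,\qquad \mathrm{AUROC}_n\ge A_{j,a}-3\eta .$$

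**Corollary 1 (Optimal Sentence Complexity).** *Let $K=4+|t|$, $\Lambda=\ln(4/(1-\epsilon))$ and $j=\lceil16\Lambda/\beta^2\rceil$. For every pair $(m,h)$, the stacked detector has AUROC at least $\epsilon$ whenever*
$$n\ge\frac{96K\Lambda}{(1-\alpha)^2D}.$$
*Conversely, if $D\le1$ and $\epsilon\ge15/16$, every detector needs $n_m\ge\Lambda/(12D)$ to reach AUROC $\epsilon$, even if it is told which positions are human-like.*

The budget uses no knowledge of $m$, $h$ or $n$. With it, the stacked detector is optimal for every pair with $D\le 1$, up to a factor depending only on $\alpha$ and $r_e$. If $\alpha$ is unknown, Theorem 2 shows that any budget $j_n\to\infty$ with $j_n=o(n)$ drives the AUROC to one.

### B. Sentence Complexity under a Proportional Budget

A large budget removes the evidence that human texts are human. The following theorem measures this loss.

**Theorem 3 (Cost of Over-Filtering).** *(a) For every $\delta\in(0,1/4)$ there is a pair on three sentences, with total variation distance $\delta$ and $D\ge\delta/12$, such that for all $n$ and $j$,*
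$$\mathrm{AUROC}_n\le\frac12+\beta\delta\sqrt{2n}+2\delta+\frac{4n\delta}{j+1}.$$

*(b) If $r_e\le1/5$ and $K=4+|t|$, then every pair satisfies, for all $n$ and $j$,*
$$\mathrm{AUROC}_n\ge1-e^{-\beta^2j/16}-3\exp\Big(-\frac{\beta^2n\delta^2}{384K}\Big).$$

Take $j=\lfloor\tau n\rfloor$ with $0<\tau\le1$, and let $\delta\le\tau/48$. The last two terms in (a) total at most $1/8$, so AUROC $3/4$ requires $n\ge1/(128\beta^2\delta^2)$. By (b), this order always suffices. On the same pair, Corollary 1 needs only $O(K/(\beta^2\delta))$ sentences. Thus the rate $1/((1-\alpha)^2\delta^2)$ of [1] is exactly the worst case of their algorithm, and a constant cap can improve its dependence on $\delta$ from $1/\delta^2$ to $1/\delta$.

Part (a) also shows that the hypothesis $nD\ge2Kj$ in Theorem 2 has the right order in $j$. If $\delta\to0$ and $n\sim(j+1)/(20\delta)$, then $nD\ge(j+1)/240-o(1)$, yet the AUROC is at most $0.7+o(1)$. A budget that is safe for all pairs therefore lies between $j^*$ and a constant multiple of $nD$.

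### C. Analysis of the Guarantee

*1) Validity for an imperfect detector.* The curve does not require exact likelihood ratios. It is enough that the detector is right on average and that its most human-looking sentences are rare under $m$.

**Theorem 4 (Validity for an Imperfect Detector).** *Replace $\ell$ in the definition of $T$ by any real score $\hat\ell$. Suppose that for some $K>|t|$ and $\kappa\in[0,1)$,*
$$\mathbb E_h\max(\hat\ell,-K)<\mathbb E_m\max(\hat\ell,-K),\qquad m(\hat\ell<-u)\le\kappa\,h(\hat\ell<-u)\quad\text{for all }u\ge K .$$
*Then $\liminf_n\mathrm{ROC}_n(\phi)\ge R_{j,\alpha+\beta\kappa}(\phi)$ for every fixed $j$ and $\phi\in(0,1)$.*

*2) Scope.* The results concern the training-free use of an additive detector, and do not analyze the hard-EM retraining of [1]. A "sentence" may be a span with arbitrary internal dependence, but different spans must be independent. Scores must be finite, although no bound on them is needed.

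## V. Numerical Evaluation

Table I evaluates Theorem 1 at the operating point used in [1]. The entries are values of the formula, and we ran no corpus experiments.

**Table I.** Worst-case limiting TPR (%) at FPR 0.5%.

| $\alpha$ | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=5$ |
|---|---|---|---|---|---|
| 0.05 | 76.7 | 94.6 | 98.8 | 99.8 | >99.9 |
| 0.10 | 58.9 | 82.9 | 93.3 | 97.4 | 99.7 |
| 0.20 | 34.7 | 56.3 | 71.6 | 82.0 | 93.2 |

For $\alpha=0.1$, the worst-case AUROC is $0.909$, $0.977$, $0.993$ and $0.998$ for $j=0,1,2,3$. Two deletions are therefore necessary and sufficient to guarantee AUROC $0.99$ on long texts.

## VI. Conclusion

The worst-case performance of stacked detection is set by the number of sentences it may delete. We have found this performance exactly and shown that a constant budget gives the optimal sentence complexity. A proportional budget can square that complexity. Whether the same curve survives dependence between spans, or retraining of the second pass, remains open.

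## References

[1] C. Wu, Y.-m. Cheung, B. Han, and D. Lian, "Hidden human-like nature of machine-generated texts: Theory and detection enhancement," arXiv:2605.23190, 2026.

[2] S. Chakraborty et al., "Position: On the possibilities of AI-generated text detection," *ICML*, 2024.

[3] A. Pensia, V. Jog, and P.-L. Loh, "The sample complexity of simple binary hypothesis testing," arXiv:2403.16981, 2024.

[4] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[5] S. Vallinayagam, A. Pensia, and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741, 2026.

[6] J. Li, S. Chakraborty, and A. Tewari, "Robust detection of LLM-generated text under contamination," arXiv:2609.29935, 2026.

[7] X. Han, L. Xu, and M. Cai, "When less is more: Understanding when token filtering helps and fails in AI-generated text detection," arXiv:2608.29903, 2026.

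[8] R. I. Oliveira, P. Orenstein, and Z. F. Rico, "Finite-sample properties of the trimmed mean," arXiv:2501.03694, 2025.

[9] D. A. Darling, "The influence of the maximum term in the addition of independent random variables," *Trans. Amer. Math. Soc.*, vol. 73, 1952.

[10] J. D. Esary, A. W. Marshall, and F. Proschan, "Shock models and wear processes," *Ann. Probab.*, vol. 1, 1973.

[11] S. G. Bobkov, "Isoperimetric inequalities for distributions of exponential type," *Ann. Probab.*, vol. 22, 1994.

[12] M. Strzelecka, "Isoperimetric problem for exponential measure on the plane with $\ell_1$-metric," arXiv:1606.03342, 2016.

[13] E. Garces Arias, N. Sapargali, C. Heumann, and M. Aßenmacher, "The truncation blind spot: How decoding strategies systematically exclude human-like token choices," arXiv:2603.18482, 2026.

[14] A. Rényi, "On the theory of order statistics," *Acta Math. Acad. Sci. Hungar.*, vol. 4, 1953.

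# Supplementary Material

We write $T=Y-X$, where $X\ge0$ collects the extreme negative scores that survive deletion. Section S-I controls $X$ without any moment assumption. Section S-II shows that $Y$ concentrates, and Section S-III proves the theorems.

## S-I. The Extreme Scores

Let $Z$ have a density $p_Z$ that is smooth, positive and log-concave on $(0,\infty)$ or on $\mathbb R$, and zero elsewhere. Define its profile by
$$\psi_Z\big(\mathbb P(Z>z)\big)=p_Z(z),\qquad \psi_Z(0)=\psi_Z(1)=0 .$$
The derivative of $\psi_Z$ at $\mathbb P(Z>z)$ is $-p_Z'(z)/p_Z(z)$, so $\psi_Z$ is concave on $[0,1]$. Sums of independent exponential variables are of this type, and so is $-\ln\Gamma$.

Suppose $V$ is independent of $Z$, and $Z+V$ is also of this type. Applying Jensen's inequality to $p_{Z+V}(z)=\mathbb E\,p_Z(z-V)$ gives
$$\psi_{Z+V}\le\psi_Z. \tag{1}$$

**Lemma 1.** *Let $E_1,\dots,E_N$ be independent exponential variables with any rates, and let $Z$ be their sum. Let $G=G(E_1,\dots,E_N)$, where $G:[0,\infty)^N\to\mathbb R$ is nondecreasing and 1-Lipschitz in each coordinate. Then for every $c$,*
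$$\liminf_{\theta\downarrow0}\theta^{-1}\,\mathbb P(c-\theta<G\le c)\ge\psi_Z\big(\mathbb P(G>c)\big).$$

*Proof.* We may assume $0<\mathbb P(G>c)<1$. We use induction on $N$, and write $r$ for the rate of $E_1$.

For $N=1$, the set $\{G>c\}$ is an interval $(w,\infty)$ with $w>0$ and $G(w)=c$. For small $\theta$, the set $\{c-\theta<G\le c\}$ contains $(w-\theta,w]$. The lower limit is thus at least $re^{-rw}$, as required.

For $N\ge2$, let $\tilde E=(E_2,\dots,E_N)$ and $\tilde Z=E_2+\dots+E_N$. Write $\psi=\psi_Z$ and $\tilde\psi=\psi_{\tilde Z}$. Note that $\psi$ is continuous on $[0,1]$.

*Step 1: a pointwise inequality.* We claim that if $0<v<1$, $0\le u\le v$ and $r(v-u)\le\psi(v)$, then
$$\psi(v)\le\tilde\psi(u)+\psi'(v)(v-u). \tag{2}$$
Choose $z$ with $v=\mathbb P(Z>z)$, and put $u^*=\mathbb P(\tilde Z>z)$. Convolution with an exponential density gives
$$p_Z(z)=r(v-u^*),\qquad p_Z'(z)=r\big(p_{\tilde Z}(z)-p_Z(z)\big).$$
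The hypothesis therefore says that $u\in[u^*,v]$. At $u=u^*$, the right side of (2) equals $p_{\tilde Z}(z)-p_Z'(z)/r=\psi(v)$. At $u=v$, inequality (2) follows from (1). The right side is concave in $u$, which proves the claim.

*Step 2: splitting the first coordinate.* Define
$$u(x)=\mathbb P\big(G(x,\tilde E)>c\big),\qquad v(x)=\mathbb E\,u(x+E_1).$$
Both functions are nondecreasing, $u\le v$, and $v(0)=\mathbb P(G>c)$. The function $v$ is Lipschitz, and its right derivative $v'(x)=r(v(x)-u(x+))$ is right-continuous. Put
$$x_0=\inf\{x\ge0:\ v'(x)\ge\psi(v(x))\}\in[0,\infty].$$
On $[0,x_0)$ we have $0\le v'<\psi(v)$, so $0<v<1$. By (2), almost everywhere on this interval,
$$-\frac{d}{dx}\big[e^{-rx}\psi(v)\big]=re^{-rx}\big[\psi(v)-\psi'(v)(v-u)\big]\le re^{-rx}\tilde\psi(u).$$
If $x_0<\infty$, right-continuity gives $\psi(v(x_0))\le v'(x_0)$. Integration now yields
$$\psi(v(0))\le\int_0^{x_0}re^{-rx}\tilde\psi(u(x))\,dx+e^{-rx_0}v'(x_0), \tag{3}$$
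where the last term is absent if $x_0=\infty$.

*Step 3: conclusion.* We have
$$\mathbb P(c-\theta<G\le c)=\int_0^\infty re^{-rx}\,\mathbb P\big(c-\theta<G(x,\tilde E)\le c\big)\,dx .$$
Divide by $\theta$. On $[0,x_0)$, Fatou's lemma and the induction hypothesis give at least the first term of (3) in the limit.

On $[x_0,\infty)$, the Lipschitz property shows that the probability in the integrand is at least $u(x+\theta)-u(x)$. This part of the integral is therefore at least $e^{-rx_0}(v(x_0+\theta)-v(x_0))$, which gives the second term of (3). ∎

For nonnegative numbers, the *$j$-trimmed sum* is the sum of all but the $j$ largest. It is zero if there are at most $j$ numbers. It is nondecreasing in each entry, and appending zeros does not change it.

**Lemma 2 (Thinning).** *Let $\nu$ be a law on $[0,\infty)$ and $0<a\le1$. Let $\nu_a$ be the law of a draw from $\nu$ that is replaced by $0$ with probability $1-a$. Let $X_a$ be the $j$-trimmed sum of $n$ independent draws from $\nu_a$. Then for all $c\ge0$,*
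$$\mathbb P(X_a\le c)\ge R_{j,a}\big(\mathbb P(X_1\le c)\big).$$

*Proof.* We may assume $j<n$ and $\mathbb P(X_1\le c)=P_j(\lambda)$ with $0<\lambda<\infty$, since the other cases are trivial. For $u>0$, let
$$Q(u)=\inf\{x\ge0:\ \nu((x,\infty))\le u\}.$$
This function is nonincreasing and right-continuous, and it vanishes for $u\ge1$. If $U$ is uniform on $(0,1)$, then $Q(U/a)$ has law $\nu_a$.

By Rényi's representation [14], uniform order statistics can be realized as $-\ln U_{(i)}=\sum_{k=i}^nE_k$, where the $E_k$ are independent and exponential with rate $k$. Define
$$\Sigma(\sigma)=\sum_{i=j+1}^nQ\big(e^\sigma U_{(i)}\big),\qquad G=\inf\{\sigma\in\mathbb R:\ \Sigma(\sigma)\le c\}.$$
Then $\Sigma(\ln(1/a))$ has the law of $X_a$, and $\{G\le\sigma\}=\{\Sigma(\sigma)\le c\}$.

The variable $G$ is finite. Indeed, $G\le-\ln U_{(j+1)}$, and $\mathbb P(X_1>c)>0$ forces $(n-j)Q(0+)>c$. Raising one $E_k$ by $\theta$ multiplies each $U_{(i)}$ by $1$ or $e^{-\theta}$, so it raises $G$ by an amount in $[0,\theta]$. Hence Lemma 1 applies to $G$ as a function of $E_{j+1},\dots,E_n$, with $Z=-\ln U_{(j+1)}$.

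The product of $U_{(j+1)}$ and an independent Gamma$(n+1,1)$ variable has the law of $\Gamma$. Thus (1) gives $\psi_Z\ge\psi_{Z^*}$, where $Z^*=-\ln\Gamma$.

Let $q(\sigma)=\mathbb P(G>\sigma)$. Where $0<q<1$, define $\zeta(\sigma)$ by $\mathbb P(Z^*>\zeta(\sigma))=q(\sigma)$. Then $\zeta$ is nondecreasing, $\zeta(0)=-\ln\lambda$, and Lemma 1 gives
$$\zeta'=-q'/\psi_{Z^*}(q)\ge1\quad\text{almost everywhere.}$$
A nondecreasing function increases by at least the integral of its derivative. So either $q(\ln(1/a))=0$ or $\zeta(\ln(1/a))\ge-\ln(a\lambda)$. In both cases,
$$\mathbb P(X_a>c)\le\mathbb P(\Gamma<a\lambda)=1-P_j(a\lambda).\qquad∎$$

**Lemma 3.** *Let $x\ge0$ be a function of a sentence such that $m(x>u)\le\kappa\,h(x>u)$ for all $u\ge0$. Let $X$ be the $j$-trimmed sum of $x(s_1),\dots,x(s_n)$, and suppose $T=Y-X$. Let $\kappa<\kappa'\le1$ and $a=\alpha+\beta\kappa'$. Suppose that for some $y_0$, the three numbers*
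$$\mathbb P_H(Y\ge y_0),\qquad \mathbb P_M(Y\le y_0),\qquad e^{-n\beta^2(\kappa'-\kappa)^2}$$
*are at most $\eta$. Then $\mathrm{ROC}_n(\phi+\eta)\ge R_{j,a}(\phi)-2\eta$ for all $\phi\in(0,1)$, and $\mathrm{AUROC}_n\ge A_{j,a}-3\eta$.*

*Proof.* Let $\nu$ be the law of $x$ under $h$. Choose $c\ge0$ with
$$\mathbb P_H(X<c)\le\phi\le\mathbb P_H(X\le c).$$
Let $F(k)$ be the probability that the $j$-trimmed sum of $k$ independent draws from $\nu$ is at most $c$. It is nonincreasing in $k$.

Under $m$, the law of $x$ is stochastically smaller than $\nu_\kappa$. Hence $\mathbb P_M(X\le c)\ge\mathbb E F(N)$, where $N=n_h+\mathrm{Bin}(n_m,\kappa)$.

Take an independent $N'\sim\mathrm{Bin}(n,a)$. Then $\mathbb EN'-\mathbb EN\ge n\beta(\kappa'-\kappa)$. Hoeffding's inequality, applied to at most $2n$ Bernoulli variables, gives $\mathbb P(N>N')\le\eta$. By Lemma 2,
$$\mathbb P_M(X\le c)\ge\mathbb EF(N')-\eta=\mathbb P(X_a\le c)-\eta\ge R_{j,a}(\phi)-\eta .$$

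Consider the test $T>y_0-c$. It can fire only if $X<c$ or $Y\ge y_0$, so its FPR is at most $\phi+\eta$. It fires whenever $X\le c$ and $Y>y_0$, so its TPR is at least $R_{j,a}(\phi)-2\eta$. Integrating over $\phi\in(0,1-\eta)$ gives the AUROC bound. ∎

## S-II. The Remaining Scores

Let $K\ge4+|t|$. We use two decompositions $\ell=y-x$:

- **(i)** $y=\max(\ell,-K)$ and $x=(-K-\ell)_+$;
- **(ii)** $y=\ell\,\mathbf 1\{\ell\ge t\}$ and $x=|\ell|\,\mathbf 1\{\ell<t\}$.

In both cases, put $w=|y|\,\mathbf 1\{y<t\}\in[0,K]$, and let $W$ be the sum of the $j$ largest values $w(s_i)$. In case (ii), $W=0$. Every sentence with $x>0$ is eligible for deletion, and deletion proceeds from the lowest score. Therefore
$$T=Y-X,\qquad Y=\sum_iy(s_i)+W, \tag{4}$$
where $X$ is the $j$-trimmed sum of the $x(s_i)$.

**Lemma 4.** *In case (i), assume $nD\ge2Kj$ and put $J_0=D$. In case (ii), put $J_0=\delta^2/4$. Then there is $y_0$ such that $\mathbb P_H(Y\ge y_0)$ and $\mathbb P_M(Y\le y_0)$ are both at most $\exp(-\beta^2nJ_0/(96K))$.*

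*Proof.* Put $\bar y=\min(y,1)$, $g=e^\ell\bar y-y$ and $J=\mathbb E_hg=\mathbb E_m\bar y-\mathbb E_hy$.

*Step 1: pointwise bounds.* In case (ii), $g=y=0$ when $\ell<t$. Every other sentence falls in one of three ranges.

- If $\ell\le0$, then $g=|y|(1-e^\ell)$ and $1-e^\ell\le|y|\le(1+K)(1-e^\ell)$.
- If $0<\ell\le1$, then $g=\ell(e^\ell-1)\ge\ell^2$.
- If $\ell>1$, then $g=e^\ell-\ell\ge e^\ell/2$.

In each range $g\ge(e^{\ell/2}-1)^2$. For the second range this uses $e^{\ell/2}-1\le\ell$, and for the third it uses $1+\ell\le2e^{\ell/2}$. Hence $J\ge D$ in case (i). In case (ii), the Cauchy–Schwarz inequality gives
$$J\ge\sum_{m(s)>h(s)}\big(\sqrt{m(s)}-\sqrt{h(s)}\big)^2\ge\delta^2/4 .$$

Now let $|\theta|\le1/(2K)$. Both $y^2e^{|\theta y|}$ and $e^\ell\bar y^2e^{|\theta\bar y|}$ are at most $e^{1/2}(1+K)g$ in the first range. They are at most $4g$ in the other two, since $|\theta|\le1/8$ and $\ell^2e^{\ell/8}\le e^\ell$ for $\ell\ge0$. Therefore
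$$\mathbb E_h\big[y^2e^{|\theta y|}\big]\le3KJ,\qquad \mathbb E_m\big[\bar y^2e^{|\theta\bar y|}\big]\le3KJ. \tag{5}$$

*Step 2: the gap between the means.* Let $b=n_m/n\ge\beta$. Under $M$, form $\bar Y\le Y$ by using $\bar y$ in place of $y$ at the machine positions. This leaves $W$ unchanged.

We claim that $\mathbb E_MW\ge(1-b)\,\mathbb E_HW$. To see this, start from a human text and keep a uniformly random set of $n_h$ sentences. Each of the $j$ largest values of $w$ survives with probability $1-b$. Adding machine sentences cannot decrease $W$, so the claim follows.

In both cases $\mathbb E_HW\le nJ/2$, since $W\le jK$ in case (i) and $W=0$ in case (ii). Hence
$$\mathbb E_M\bar Y-\mathbb E_HY\ge bnJ-b\,\mathbb E_HW\ge bnJ/2. \tag{6}$$

*Step 3: concentration.* View $Y$ as a function $\Phi(y_1,\dots,y_n)$, and let $\Phi_i$ be its value when $y_i$ is replaced by $0$. Then $|\Phi-\Phi_i|\le|y_i|$. Indeed, $W$ changes by an amount in $[0,w_i]$, and $w_i>0$ implies $y_i=-w_i$.

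Let $\mathcal F_i$ be generated by the first $i$ sentences. Since $\Phi_i$ does not depend on $y_i$, the $i$-th increment of the Doob martingale of $\Phi$ is $\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-1}]$, where
$$\xi_i=\mathbb E[\Phi-\Phi_i\mid\mathcal F_i],\qquad |\xi_i|\le|y_i| .$$
By (5) and the inequality $e^z-1-z\le z^2e^{|z|}/2$, the conditional moment generating function of this increment is at most $\exp(3KJ\theta^2/2)$. The same argument applies to $\bar Y$ under $M$.

Chernoff's bound with $|\theta|=b/(12K)$ shows that a one-sided deviation of $bnJ/4$ has probability at most $\exp(-b^2nJ/(96K))$. By (6), we may take $y_0$ to be the midpoint of the two means. ∎

## S-III. Proofs of the Main Results

### A. Proof of Theorem 2

Use decomposition (i). Since $x>0$ implies $m<e^{-K}h$, we may take $\kappa=e^{-K}$ and $\kappa'=K^{-1/2}$ in Lemma 3. We have $\kappa'-\kappa\ge1/(2\sqrt K)$ and $D\le2$, so the third number in that lemma is at most $e^{-n\beta^2/(4K)}\le\eta$. Lemma 4 bounds the other two. ∎

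### B. Proof of Theorem 1

(a) Apply Theorem 2 at a level $\phi'<\phi$ and let $n\to\infty$. Then let $K\to\infty$ and $\phi'\uparrow\phi$. The AUROC bound follows in the same way.

(b) On the positive integers, take
$$h(k)=\frac1{k(k+1)},\qquad m(k)=h(k)\exp(c_0-e^k),$$
where $c_0>0$ normalizes $m$. Then $\ell(k)=c_0-e^k$.

Let $V_i$ be the $i$-th largest sentence in the text. We have $n\,h(k\ge n/\lambda)\to\lambda$ and $n\,m(k\ge n/\lambda)\to0$. So the number of sentences that are at least $n/\lambda$ converges to a Poisson variable, with mean $\lambda$ under $H$ and $\alpha\lambda$ under $M$. Consequently $n/V_{j+1}$ converges in law to $\Gamma$ under $H$ and to $\Gamma/\alpha$ under $M$.

With probability tending to one, the $j$ largest sentences are deleted, and then
$$e^{V_{j+1}}-nc_0\le-T\le ne^{V_{j+1}} .$$
Thus $n/\ln(-T)$ has the same two limit laws. It is an increasing function of $T$ on $\{T<-1\}$, an event whose probability tends to one. The limit laws have positive densities on $(0,\infty)$, so $\mathrm{ROC}_n(\phi)\to R_{j,\alpha}(\phi)$. Bounded convergence gives $\mathrm{AUROC}_n\to A_{j,\alpha}$.

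For an arbitrary rule deleting at most $j$ sentences, we still have $e^{V_{j+1}}-nc_0\le-T\le ne^{V_1}$. Let $E$ be a unit exponential variable independent of $\Gamma$. A machine text then scores below an independent human text with limiting probability at least
$$\mathbb P(\Gamma/\alpha<E)=\big(\alpha/(1+\alpha)\big)^{j+1}.$$

(c) Choose $p_n$ with $\mathbb P(\mathrm{Bin}(n,p_n)\le j)=\phi$. Then $np_n\to\lambda$, where $P_j(\lambda)=\phi$. Add a sentence with human probability $p_n$ and machine probability $p_ne^{-n^2}$, and rescale the other probabilities.

The new sentence has score $-n^2$, while the other scores stay bounded. For large $n$, the event $T>-n^2/2$ is exactly the event that the new sentence occurs at most $j$ times. This test has FPR $\phi$, and its TPR tends to $P_j(\alpha\lambda)$. Since $m$ and $h$ have the same support, no threshold test with FPR at most $\phi$ has a larger TPR. ∎

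### C. Proof of Corollary 1

If $a\le(1+\alpha)/2$, the binomial Chernoff bound gives
$$1-A_{j,a}\le\Big(1-\Big(\frac{1-a}{1+a}\Big)^2\Big)^j\le e^{-\beta^2j/16}. \tag{7}$$
The chosen budget satisfies $j\le17\Lambda/\beta^2$, so $nD\ge2Kj$. Theorem 2 and (7) give $\mathrm{AUROC}_n\ge1-4e^{-\Lambda}=\epsilon$.

The converse is the standard Hellinger argument. For any score, $1-\mathrm{AUROC}$ is at least the Bayes error for testing $H\otimes M$ against $M\otimes H$. The Hellinger affinity of these two laws is $(1-D/2)^{2n_m}$. For $D\le1$, Le Cam's inequality therefore gives
$$1-\epsilon\ge\tfrac14(1-D/2)^{4n_m}\ge\tfrac14e^{-4n_mD}.$$
Finally, $\ln\frac1{4(1-\epsilon)}\ge\Lambda/3$ when $\epsilon\ge15/16$. ∎

### D. Proof of Theorem 3

(a) Put $\gamma=\delta/(1-e^t/2)\in(\delta,2\delta]$, and take
$$h=\big(\gamma,\ \tfrac12-\gamma,\ \tfrac12\big),\qquad m=\big(\gamma-\delta,\ \tfrac12-\gamma,\ \tfrac12+\delta\big).$$
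The three scores are $t-\ln2$, $0$ and $\ln(1+2\delta)$. The total variation distance is $\delta$, and the first sentence gives $D\ge\gamma(1-2^{-1/2})^2\ge\delta/12$.

Let $N_1$ and $N_3$ count the occurrences of the first and third sentences. When $N_1\le j$, we have $T=N_3\ln(1+2\delta)$. By Markov's inequality, $N_1>j$ has probability at most $2n\delta/(j+1)$ under each hypothesis. Hence
$$\mathrm{AUROC}_n\le\frac12+\Delta+\frac{4n\delta}{j+1},$$
where $\Delta$ is the total variation distance between the two laws of $N_3$.

These laws do not change if the machine positions form a uniformly random set $I$ of size $n_m$. Let $I'$ be an independent copy of $I$. The $\chi^2$-divergence between the two laws of the indicator vector of the third sentence satisfies
$$1+\chi^2=\mathbb E(1+4\delta^2)^{|I\cap I'|}\le\sum_k\binom{n_m}{k}\Big(\frac{4\delta^2n_m}{n}\Big)^k\le e^{4\delta^2n_m^2/n}.$$
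The first inequality holds because $I'$ contains a given $k$-set with probability at most $(n_m/n)^k$. By Pinsker's inequality, $\mathrm{KL}\le\ln(1+\chi^2)$ and $n_m\le\beta n+1$,
$$\Delta\le\sqrt2\,\delta n_m/\sqrt n\le\beta\delta\sqrt{2n}+2\delta .$$

(b) Use decomposition (ii). Since $e^t\le1/4$, we may take $\kappa=1/4$ and $\kappa'=1/2$ in Lemma 3, so that $a=(1+\alpha)/2$. By Lemma 4, its hypotheses hold with $\eta=\exp(-\beta^2n\delta^2/(384K))$. Now apply (7). ∎

### E. Proof of Theorem 4

Use decomposition (i) with $\hat\ell$ in place of $\ell$. Identity (4) needs only $K>|t|$. The second hypothesis of the theorem is the tail condition of Lemma 3.

Since $0\le W\le jK$, the law of large numbers shows that $Y/n$ tends in probability to $\mathbb E_hy$ under $H$. Under $M$, it tends to the strictly larger, possibly infinite, value $\alpha\mathbb E_hy+\beta\mathbb E_my$. So for every $\kappa'\in(\kappa,1]$, Lemma 3 applies with some $\eta=\eta_n\to0$. Apply it at a level $\phi'<\phi$, let $n\to\infty$, and then let $\kappa'\downarrow\kappa$ and $\phi'\uparrow\phi$. ∎
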